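\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for Uniqueness and Learning of Mean-field Equilibria\\ in Wholesale Electricity Markets with Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batteries that respond to locational marginal prices also move those prices. Feng and Liu modeled this feedback as a discounted mean-field game and proved that a daily periodic mean-field equilibrium (MFE) exists. They also proposed a price-learning rule, whose convergence they left open.

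We prove existence, allowing randomized policies, for all convex generation costs, assuming only that attainable demands are strictly feasible. When expected prices are positive and Lipschitz in demand, we show that the MFE is pure, and that it is unique on every network if $\Lambda\sinh^2\big(\frac{H-1}{4}\log\frac1\beta\big)\le1$. Here $\beta$ is the discount factor, $H$ is the number of periods in a day, and $\Lambda$ is a normalized Lipschitz constant of prices. For every $\beta$ and $H\ge2$, the constant $1$ cannot be increased. No threshold is needed on uncongested networks, or on radial networks with deterministic loads. Strictly below the threshold, and on uncongested networks, the learning rule converges almost surely when loads are independent over time, with error $O(d^{-1/4}\sqrt{\log d})$ on day $d$.
\end{abstract}

\section{Introduction}

A household battery is too small to affect wholesale prices, but a fleet of them is not. Feng and Liu \cite{FL} study this situation in a mean-field game. Prosumers charge and discharge in response to locational marginal prices (LMPs), and a system operator computes the LMPs from their aggregate bids. The main result of \cite{FL} is that a daily periodic mean-field equilibrium (MFE) exists. This does not say whether the model determines the prices, or whether prosumers can find them. The learning rule in \cite{FL} is supported by simulations, and a provably convergent algorithm is listed there as an open problem.

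This paper makes three contributions. First, we extend existence to arbitrary convex costs and to prices of any sign, assuming strict feasibility and allowing randomization. If expected prices are positive, every MFE is pure, and all batteries of one type follow the same daily cycle (Theorem~\ref{th:exist}). Second, for positive Lipschitz prices we prove uniqueness under the explicit condition
\[
\Lambda\,\sinh^2\Big(\frac{H-1}{4}\log\frac1\beta\Big)\le1 ,
\]
where $\Lambda$ measures the price impact of storage (Theorem~\ref{th:unique}). The condition can be dropped on uncongested networks, and on radial networks with deterministic loads. In general its constant is optimal: there are meshed networks just above the threshold with three equilibria (Theorem~\ref{th:sharp}). Third, we prove that the learning rule of \cite{FL} converges almost surely, with a rate, if the inequality is strict or the network is uncongested (Theorem~\ref{th:learn}). Here loads are independent over time, and we omit the shock signals and random restarts used in the simulations of \cite{FL}.

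The condition is mild at realistic discount rates. With hourly periods and $\beta=0.999$, it allows $\Lambda$ up to about $30{,}000$.

Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:market} and~\ref{sec:agent} describe the market and the prosumers. Section~\ref{sec:mfg} treats existence and uniqueness, Section~\ref{sec:learn} treats learning, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

Existence of stationary equilibria in games with a continuum of agents goes back to Jovanovic and Rosenthal \cite{JR}, whose fixed-point argument we adapt. Uniqueness is usually obtained from order assumptions \cite{LW} or from a contraction assumption, which also underlies convergent learning methods \cite{Guo,Xie}. The work closest to ours is \cite{FL}. He and Liu \cite{HL} give an existence and uniqueness result for a different game, played by aggregators that use reinforcement learning.

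A second line of work characterizes storage or price-interaction equilibria through an optimization problem \cite{CFZ,ABM,BLP}. Al Dandachly, Gao and Malham\'e \cite{AGM} recently used this method to prove uniqueness for every monotone price function. These results concern a finite horizon and a given initial state. In a stationary discounted equilibrium the initial state is itself unknown. Theorem~\ref{th:sharp} shows that monotone prices then no longer suffice.

That discounting can produce several steady states is known from growth theory \cite{Suth}. Rockafellar \cite{Rock} and Cass and Shell \cite{CS} exclude this by comparing the discount rate with the curvature of the Hamiltonian in the state and the costate. Cirant and Porretta \cite{CP} obtain uniqueness at small discount rates in second-order mean-field games. Our threshold is in the same spirit. However, the storage problem has no state cost and no diffusion, so these results do not apply. We use instead the fact that an optimal battery is empty at least once a day.

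Several of our tools are classical. The shadow values of Appendix~\ref{app:cycle} are standard in storage control \cite{CFZ}. Comparing two equilibria at the largest price ratio is the gross-substitutes argument of \cite{ABH}. Our Lyapunov function is modeled on those for best-response dynamics in stable games \cite{HS}, and we pass to the stochastic iteration by the ODE method \cite{Ben}.

\section{Wholesale Market Operations}\label{sec:market}

We use the model of \cite{FL}. A day has $H\ge2$ periods, called hours and indexed by $h\in\mathbb Z_H$. The grid is a connected lossless DC network. Generator $j$ has a continuous convex cost $C_j$, and a bus may host several generators. Given nodal demands $B$, the operator solves the economic dispatch problem
\begin{equation}\label{eq:ED}
\Phi(B)=\min\Big\{\sum_jC_j(g_j):\ \sum_jg_j\ge\sum_nB_n,\ \ \Big|\sum_n\mathrm{PTDF}_{l,n}(g^n-B_n)\Big|\le F_l\ \ \forall l,\ \ 0\le g_j\le G_j\Big\}.
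\end{equation}
Here $g^n$ is the generation at bus $n$, $\mathrm{PTDF}$ is the matrix of power transfer distribution factors, and any surplus is absorbed at the hub. The function $\Phi$ is convex, and its subgradients are the LMP vectors.

Demand in hour $h$ is $D_h+x$. The base load $D_h$ is a random vector with compact support. The storage load $x$ is indexed by the buses that have storage, and lies in a box $X$ specified in Section~\ref{sec:agent}. We call the points of $\operatorname{supp}D_h+X$ \emph{attainable demands}, and put $c_h(x)=\E\,\Phi(D_h+x)$. The subgradients of $c_h$ are the expected LMPs at the storage buses.

\begin{assumption}[Strict feasibility]\label{A1}
All attainable demands lie in the interior of the set of $B$ for which \eqref{eq:ED} is feasible.
\end{assumption}
\begin{assumption}[Positive expected prices]\label{A2}
For all $h$ and $x\in X$, every vector in $\partial c_h(x)$ has positive entries.
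\end{assumption}
\begin{assumption}[Lipschitz expected prices]\label{A3}
Each $c_h$ is differentiable at every point of $X$, and $P_h=\nabla c_h$ is Lipschitz on $X$.
\end{assumption}

\begin{remark}
These assumptions are weaker than those used in \cite{FL}, where costs are strongly convex quadratics and the linear independence constraint qualification (LICQ) is imposed. As stated there, LICQ is required at every feasible demand. This fails when each bus demands exactly its generation capacity, so we read it as LICQ at the optimal dispatch for attainable demands. It then implies Assumption~\ref{A1}, and the proof of \cite[Proposition~1]{FL} gives Assumption~\ref{A3}. Positivity is not a listed hypothesis of \cite{FL}. It is used, however, in the proof of \cite[Proposition~2]{FL}, on which the existence theorem there rests.
\end{remark}

\section{The Prosumer's Decision Problem}\label{sec:agent}

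\subsection{Model}
There are finitely many types $\theta$. Type $\theta$ is located at bus $n(\theta)$ and has total battery capacity $\bar C^\theta>0$. An agent with state of charge $e\in[0,1]$ chooses the next state $e'\in[0,1]$. With $a=e'-e$, the energy drawn per unit of capacity is
\[
v(a)=\begin{cases}(\alpha_0+\alpha_da)\,a,&a\le0,\\ a/(\alpha_0-\alpha_ca),&a\ge0,\end{cases}
\qquad 0<\alpha_c,\alpha_d<\alpha_0<1 .
\]
The parameters may depend on $\theta$, which we suppress when only one type is involved. The same formulas define $v$ slightly beyond $\pm1$. The function $v$ is strongly convex, with $\partial v(0)=[\alpha_0,1/\alpha_0]$. The box $X$ has sides $\sum_{\theta:n(\theta)=n}\bar C^\theta v^\theta([-1,1])$. We also need the constant
\begin{equation}\label{eq:K}
K=\max\Big\{\frac{\alpha_0^2}{2\alpha_d},\ \frac{\alpha_0}{2\alpha_c(\alpha_0-\alpha_c)}\Big\}.
\end{equation}
Differentiation shows that $v'(a)^2/v''(a)<K$ for all $a\in[-1,1)\setminus\{0\}$.

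The cost of an agent's inflexible load does not depend on its actions. Given expected prices $p=(p_h)_h$ at its bus, extended periodically, the agent therefore minimizes $\sum_t\beta^tp_tv(e_{t+1}-e_t)$, where $\beta\in(0,1)$. The Bellman equation is
\begin{equation}\label{eq:Bell}
V_h(e;p)=\min_{e'\in[0,1]}\big\{p_hv(e'-e)+\beta V_{h+1}(e';p)\big\}.
\end{equation}

\subsection{The Optimal Daily Cycle}

\begin{proposition}\label{pr:cycle}
Let $0<p_{\rm lo}<p_{\rm hi}$. There are constants $L$ and $\tau$ such that the following hold for all $p,p'\in[p_{\rm lo},p_{\rm hi}]^H$.
\begin{enumerate}
\item[(i)] The minimizer $T_h(e;p)$ in \eqref{eq:Bell} is unique, and $|T_h(e;p)-T_h(\tilde e;p')|\le|e-\tilde e|+L|p-p'|$.
\item[(ii)] After $\tau$ periods, every optimal trajectory coincides with a single $H$-periodic trajectory $e_h(p)$. This cycle visits $0$ and is Lipschitz in $p$.
\item[(iii)] Put $\chi_h(p)=v(e_{h+1}(p)-e_h(p))$. If $p'\le\kappa p$ and $p'_h=\kappa p_h$ for some $\kappa>0$ and some $h$, then $\chi_h(p')\le\chi_h(p)$.
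\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:cycle}.

Without discounting, the cycle would minimize the daily bill, and the law of demand $\ip{p'-p}{\chi(p')-\chi(p)}\le0$ would hold. Our key estimate says that discounting violates this law only to second order in the discount rate. Define
\begin{equation}\label{eq:sigma}
R=\beta^{-(H-1)/2},\qquad \sigma=\frac{(R-1)^2}{4R}=\sinh^2\Big(\frac{H-1}{4}\log\frac1\beta\Big).
\end{equation}

\begin{proposition}\label{pr:mono}
If $p\ne p'$ and $p_h,p'_h\ge\underline p_h>0$ for all $h$, then
\[
\sum_h(p'_h-p_h)\big(\chi_h(p')-\chi_h(p)\big)<\sigma K\sum_h\frac{(p'_h-p_h)^2}{\underline p_h}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:mono}.

\section{The Mean-field Game}\label{sec:mfg}

\subsection{Equilibrium: Definition and Existence}
From now on, $p=(p_{n,h})$ lists the prices at all storage buses and hours. A \emph{population profile} $m=(m^\theta_h)$ gives the law of $(e,e')$ for each type and hour. It produces the storage load
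\[
x_{n,h}[m]=\sum_{\theta:n(\theta)=n}\bar C^\theta\int v^\theta(e'-e)\,dm^\theta_h .
\]

\begin{definition}
A pair $(m,p)$ is an MFE if the following hold for all $\theta$ and $h$.
\begin{itemize}
\item Optimality: $m^\theta_h$ is concentrated on pairs $(e,e')$ for which $e'$ attains the minimum in \eqref{eq:Bell} at the prices of bus $n(\theta)$.
\item Consistency: the second marginal of $m^\theta_h$ is the first marginal of $m^\theta_{h+1}$, and $p_h\in\partial c_h(x_h[m])$.
\end{itemize}
The MFE is \emph{pure} if $e'$ is a function of $e$ under each $m_h^\theta$.
\end{definition}
With single-valued prices, the pure MFEs are the equilibria of \cite[Definition~1]{FL}. For $p>0$, write $x_{n,h}(p)=\sum_{\theta:n(\theta)=n}\bar C^\theta\chi^\theta_h(p_{n,\cdot})$.

\begin{theorem}[Existence and structure]\label{th:exist}
Under Assumption~\ref{A1}, an MFE exists. If Assumption~\ref{A2} also holds, every MFE is pure, and each type follows its cycle from Proposition~\ref{pr:cycle}. The MFEs then correspond one-to-one to the positive solutions of $p_h\in\partial c_h(x_h(p))$, $h\in\mathbb Z_H$.
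\end{theorem}
The proof is in Appendix~\ref{app:exist}.

\subsection{Uniqueness and Its Sharp Threshold}
Under Assumptions~\ref{A1}--\ref{A3}, define
\[
\underline p_{n,h}=\min_{x\in X}P_{h,n}(x),\qquad
w_{n,h}=\frac1{\underline p_{n,h}}\sum_{\theta:n(\theta)=n}\bar C^\theta K^\theta,\qquad W_h=\operatorname{diag}(w_{\cdot,h}).
\]
Let $\Lambda>0$ be any number such that, in Euclidean norms,
\begin{equation}\label{eq:Lambda}
\big|W_h^{1/2}(P_h(x)-P_h(x'))\big|\le\Lambda\,\big|W_h^{-1/2}(x-x')\big|\qquad\text{for all }h\text{ and }x,x'\in X.
\end{equation}
This condition does not involve $\beta$. One valid choice is $\Lambda=\max_h\operatorname{Lip}(P_h)\cdot\max_{n,h}w_{n,h}$.

We call the market \emph{uncongested} if $P_h(x)=\varphi_h(\sum_nx_n)\one$ on $X$, with each $\varphi_h$ nondecreasing. This is the case if no line limit binds at attainable demands.

\begin{theorem}[Uniqueness]\label{th:unique}
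Under Assumptions~\ref{A1}--\ref{A3}, there is exactly one MFE in each of the following cases:
\begin{enumerate}
\item[(a)] $\Lambda\sigma\le1$;
\item[(b)] the market is uncongested;
\item[(c)] the network is a tree and the base loads $D_h$ are deterministic.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:unique}. By (a), every market satisfying the assumptions has a unique MFE once $\beta$ is close enough to $1$. For $H=24$, the largest admissible $\Lambda$ is as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
Hourly discount factor $\beta$&$0.9$&$0.99$&$0.999$&$10\%$ interest per year\\
$1/\sigma$ (rounded)&$2.4$&$299$&$3.0\times10^4$&$2.6\times10^8$\\
\hline
\end{tabular}
\end{center}

The next result shows that the bound in (a) cannot be improved, even under the hypotheses of \cite{FL}.

\begin{theorem}[Sharpness]\label{th:sharp}
For every $H\ge2$, $\beta\in(0,1)$ and $\varepsilon>0$, there is a market on a meshed DC network with the following properties. Loads are deterministic, costs are strongly convex quadratics, and LICQ holds at the optimal dispatch for all attainable demands. Assumptions~\ref{A1}--\ref{A3} hold, and \eqref{eq:Lambda} holds with $\Lambda\sigma<1+\varepsilon$. There are at least three MFEs: every battery is idle in the first, cycles half its capacity in the second, and cycles its full capacity in the third.
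\end{theorem}
The proof is in Appendix~\ref{app:sharp}.

\section{Learning the Equilibrium}\label{sec:learn}

Each type now consists of a finite set or a continuum of agents. Agent $i$ holds a belief $b^i\in\mathbb R^H$ about the prices at its bus. Initial states of charge are arbitrary. Initial beliefs are uniformly bounded and may differ between agents. Hour $h$ of day $d=0,1,\dots$ proceeds in three steps.
\begin{enumerate}
\item Agent $i$ moves from $e^i$ to $T_h(e^i;b^i)$. If $b^i$ has a nonpositive entry, it may make any feasible move, chosen measurably.
\item The moves produce a storage load $X_{d,h}\in X$, and the operator announces prices $\pi_{d,h}$.
\item Each agent $i$, located at bus $n$, sets $b^i_h\leftarrow b^i_h+\gamma_d(\pi_{d,h,n}-b^i_h)$. Here $\gamma_d=\delta(d+1)^{-\nu}$ with $\delta,\nu\in(0,1)$.
\end{enumerate}
For $\nu=1/2$ this is Algorithm~1 of \cite{FL}, with exact solution of \eqref{eq:Bell} and without shock signals or restarts. Agents replan every hour and need no information about the network or about each other.

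We assume that the announced prices are uniformly bounded and that, for some $\Delta\ge0$,
\begin{equation}\label{eq:bias}
\big|\E[\pi_{d,h}\mid\text{history up to step 1 of that hour}]-P_h(X_{d,h})\big|\le\Delta .
\end{equation}
If base loads are independent across periods, with the laws of $D_h$, and the $\pi_{d,h}$ are LMPs, then \eqref{eq:bias} holds with $\Delta=0$. The parameter $\Delta$ also covers finite populations. Suppose each type has $I$ agents with independent, centered, bounded load noise, and LMPs are Lipschitz over the demands that occur. Then the aggregate noise has mean size $O(I^{-1/2})$, so $\Delta=O(I^{-1/2})$.

\begin{theorem}[Convergence]\label{th:learn}
Let Assumptions~\ref{A1}--\ref{A3} and \eqref{eq:bias} hold. Suppose that $\Lambda\sigma<1$ or that the market is uncongested, and let $p^*$ be the MFE price. There is a deterministic constant $M$, independent of $\Delta$, such that almost surely, for all sufficiently large $d$, every agent $i$ satisfies
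\[
|b^i-p^*_{n,\cdot}|+|e^i-e^\theta_h(p^*_{n,\cdot})|\le M\big(d^{-\nu/2}\sqrt{\log d}+\Delta\big)
\]
at the start of every hour $h$ of day $d$. Here $\theta$ is the agent's type and $n=n(\theta)$.
\end{theorem}
The proof is in Appendix~\ref{app:learn}. The constant $1$ is optimal here too. In the market of Theorem~\ref{th:sharp}, the process stays at whichever of the three equilibria it starts from, so it has no limit independent of the initial conditions.

\section{Conclusion and Future Research}\label{sec:concl}

With positive Lipschitz expected prices, the prosumer game has exactly one equilibrium whenever $\Lambda\sigma\le1$, and price averaging finds it whenever $\Lambda\sigma<1$. Above the threshold, congestion on a meshed network can support both idle and fully used batteries as equilibria.

We have not determined whether the learning rule converges when $\Lambda\sigma=1$, or on congested trees with $\Lambda\sigma>1$. Uniqueness on congested trees with random loads is also open above the threshold. A further direction is to let policies depend on persistent weather states, which would make the population profile random.

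\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{pr:cycle}}\label{app:cycle}
\emph{Shadow values.} By compactness and strict convexity, each initial state has a unique optimal trajectory. Hence $T_h$ is single-valued. Write $a_t=e_{t+1}-e_t$. A trajectory is optimal if and only if there are numbers $\mu_t$ with
\begin{equation}\label{eq:KKT}
\mu_t\in p_t\,\partial v(a_t),\qquad
\mu_t\ge\beta\mu_{t+1}\ \text{ if }e_{t+1}<1,\qquad
\mu_t\le\beta\mu_{t+1}\ \text{ if }e_{t+1}>0 .
\end{equation}
For necessity, apply the first-order conditions on each finite horizon with both endpoints fixed. The multipliers are bounded, so a diagonal subsequence converges. For sufficiency, note that any trajectory $\tilde e$ with the same initial state has excess cost at least
\[
\sum_t\beta^t\mu_t(\tilde a_t-a_t)=\sum_t\beta^t(\mu_t-\beta\mu_{t+1})(\tilde e_{t+1}-e_{t+1})\ge0 .
\]

\emph{The battery empties.} Clearly $\mu_t\le p_{\rm hi}v'(1)$. If $a_t\ge-1/2$, then $\mu_t\ge p_{\rm lo}(\alpha_0-\alpha_d)$. If $a_t<-1/2$, then $e_{t+1}<1/2$. In that case $a_{t+1}>-1/2$ and $\mu_t\ge\beta\mu_{t+1}$. In both cases
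\[
\mu_t\ge\beta p_{\rm lo}(\alpha_0-\alpha_d)>0 .
\]
If $e_{t+1},\dots,e_{t+\tau}$ are all positive, then $\mu_{t+\tau}\ge\beta^{-\tau}\mu_t$. For large $\tau$ this contradicts the two bounds. Fix such a $\tau$. Every optimal trajectory then visits $0$ within any $\tau$ steps.

\emph{Comparison.} Let $e$ and $e'$ be optimal trajectories for $p$ and $p'\le\kappa p$, with arbitrary initial states. We claim that
\begin{equation}\label{eq:comp}
e'_{t+1}>e_{t+1}\quad\Longrightarrow\quad\mu'_t\le\kappa\mu_t .
\end{equation}
Suppose instead that $e'_{t+1}>e_{t+1}$ and $\mu'_t>\kappa\mu_t$. Since $e'_{t+1}>0$ and $e_{t+1}<1$, \eqref{eq:KKT} gives $\mu'_{t+1}>\kappa\mu_{t+1}$. Hence $\mu'_{t+1}/p'_{t+1}>\mu_{t+1}/p_{t+1}$, so $a'_{t+1}\ge a_{t+1}$ and $e'_{t+2}>e_{t+2}$. By induction $e'$ never returns to $0$, a contradiction.

\emph{Part (i).} Let $\kappa\ge1$ be the least number with $p/\kappa\le p'\le\kappa p$, and let $c_v$ be the modulus of strong convexity of $v$. If $e'_{t+1}>e_{t+1}$, then \eqref{eq:comp} gives $\mu'_t/p'_t\le\kappa^2\mu_t/p_t$. Therefore $a'_t-a_t\le(\kappa^2-1)v'(1)/c_v$, that is,
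\[
0<e'_{t+1}-e_{t+1}\le e'_t-e_t+(\kappa^2-1)v'(1)/c_v .
\]
Since $\kappa^2-1=O(|p-p'|)$, symmetry gives (i). The case $p=p'$ also shows that $T_h(\cdot\,;p)$ is nondecreasing.

\emph{Part (ii).} The trajectory that starts from $1$ dominates all others and reaches $0$ within $\tau$ steps. Hence any composition of $\tau$ consecutive maps $T_h(\cdot\,;p)$ is constant. Let $e_h(p)$ be the value of the composition that ends at the start of hour $h$. This is the required cycle, and by (i) it is $\tau L$-Lipschitz in $p$.

\emph{Part (iii).} Let $e,e'$ be the two cycles, and take $t\ge H$ with $t\equiv h$. Suppose $a'_t>a_t$. Then $\mu'_t>\kappa\mu_t$, so \eqref{eq:comp} gives $e'_{t+1}\le e_{t+1}$, and hence $e'_t<e_t$. Now $e'_t<1$ and $e_t>0$, so \eqref{eq:KKT} gives $\mu'_{t-1}>\kappa\mu_{t-1}$. It follows that $a'_{t-1}\ge a_{t-1}$ and $e'_{t-1}<e_{t-1}$. Continuing backward, $e$ is positive throughout a day, contrary to (ii). Thus $a'_t\le a_t$, and
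\[
v(a_t)\ge v(a'_t)+(\mu'_t/p'_t)(a_t-a'_t)\ge v(a'_t).\tag*{$\Box$}
\]

\subsection{Proof of Proposition~\ref{pr:mono}}\label{app:mono}
Consider the prices $p+u(p'-p)$ for $u\in[0,1]$, and let a dot denote $d/du$. The cycle is Lipschitz in $u$, and the derivative of a Lipschitz function vanishes almost everywhere on each level set. So for almost every $u$, all derivatives exist, $\dot e_h=0$ whenever $e_h\in\{0,1\}$, and $\dot a_h=\dot\chi_h=0$ whenever $a_h=0$. Fix such a $u$, and write $p_h$ for the prices there.

The cycle visits $0$, so we may start the day at that moment. Cut the day at every time when the state is $0$ or $1$. This yields blocks of at most $H$ consecutive hours, and $\sum\dot a_h=0$ on each block. Consider a block in which some hour has $a_h\ne0$. The sums below run over its hours with $a_h\ne0$.

The states inside the block remain in $(0,1)$ near $u$. By \eqref{eq:KKT}, the positive numbers $\beta^h\mu_h=\beta^hp_hv'(a_h)$ are therefore equal across these hours, for all parameters near $u$. Put $\ell_h=\dot p_h/p_h$ and $k_h=v'(a_h)/v''(a_h)>0$. Logarithmic differentiation shows that $\ell_h+\dot a_h/k_h$ has a common value $\omega$. Since $\sum\dot a_h=0$, we obtain
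\[
\dot a_h=k_h(\omega-\ell_h),\qquad \omega=\frac{\sum k_h\ell_h}{\sum k_h}.
\]
Introduce the inner product $(y,z)=\sum\mu_hk_hy_hz_h$ and its norm $|\cdot|_*$. Then
\begin{equation}\label{eq:block}
\sum\dot p_h\dot\chi_h=\sum\mu_hk_h\ell_h(\omega-\ell_h)=\frac{(\ell,\one)\,(\ell,1/\mu)}{(\one,1/\mu)}-|\ell|_*^2 .
\end{equation}
For unit vectors $y,z$ we have Buzano's inequality
\[
(\ell,y)(\ell,z)\le\tfrac14(\ell,y+z)^2\le\tfrac12\big(1+(y,z)\big)|\ell|_*^2 .
\]
Within the block, $\max\mu_h/\min\mu_h\le\beta^{-(H-1)}=R^2$. Kantorovich's inequality thus gives
\[
\frac{|\one|_*\,|1/\mu|_*}{(\one,1/\mu)}=\frac{\big(\sum k_h\mu_h\cdot\sum k_h/\mu_h\big)^{1/2}}{\sum k_h}\le\frac{R+R^{-1}}2 .
\]
Consequently, \eqref{eq:block} is at most
\[
\Big(\frac{R+R^{-1}}4-\frac12\Big)|\ell|_*^2=\sigma\sum\frac{v'(a_h)^2}{v''(a_h)}\,\frac{\dot p_h^2}{p_h}.
\]
An hour with $a_h=1$ is a block by itself and contributes zero to $\sum\dot p_h\dot\chi_h$. In all other hours with $a_h\neq0$, we have $v'^2/v''<K$. Since $\sigma>0$ and $\dot p=p'-p\ne0$, summing over blocks gives $\sum_h\dot p_h\dot\chi_h<\sigma K\sum_h\dot p_h^2/\underline p_h$. Integration over $u$ completes the proof.\hfill$\Box$

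\subsection{Proof of Theorem~\ref{th:exist}}\label{app:exist}
By Assumption~\ref{A1}, $c_h$ is finite and convex near $X$. Hence $\partial c_h$ has nonempty convex values and a compact graph over $X$, and the set
\[
Q=\prod_h\operatorname{conv}\partial c_h(X)
\]
is compact and convex. The set $\mathcal M$ of profiles satisfying the marginal condition is convex and weakly compact.

The Bellman operator is a contraction that preserves joint continuity in $(e,p)$. So for each type, the residual
\[
r_h(e,e',p)=p_hv(e'-e)+\beta V_{h+1}(e';p)-V_h(e;p)\ge0
\]
is continuous. Let $\mathcal M(p)$ be the set of $m\in\mathcal M$ with $\int r^\theta_h\,dm^\theta_h=0$ for all $\theta$ and $h$. This set is convex, and its graph is closed.

To see that $\mathcal M(p)$ is nonempty, take an optimal trajectory for each type. Form the empirical laws of $(e_{dH+h},e_{dH+h+1})$ over $0\le d<k$. They have zero residual and satisfy the marginal condition up to $O(1/k)$. Any weak limit point therefore lies in $\mathcal M(p)$.

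The Fan--Glicksberg theorem \cite{Gl} states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided it has a closed graph and nonempty convex values. Apply it to $(m,p)\mapsto\mathcal M(p)\times\prod_h\partial c_h(x_h[m])$ on $\mathcal M\times Q$. A fixed point is an MFE.

Under Assumption~\ref{A2}, MFE prices are positive, so $e'=T_h(e;p)$. Applying consistency $\tau$ times, Proposition~\ref{pr:cycle}(ii) shows that $m^\theta_h$ is the point mass at $(e^\theta_h(p),e^\theta_{h+1}(p))$. Conversely, these point masses form an MFE whenever $p_h\in\partial c_h(x_h(p))$ for all $h$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:unique}}\label{app:unique}
Write $P=(P_h)_h$, $(p,q)_w=\sum w_{n,h}p_{n,h}q_{n,h}$ and $\|p\|^2=(p,p)_w$. By Theorem~\ref{th:exist}, it suffices to show that $p=P(x(p))$ has at most one solution.

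\emph{Case (a).} Multiply the inequality of Proposition~\ref{pr:mono} by $\bar C^\theta$ and sum over types. This gives
\begin{equation}\label{eq:demand}
\ip{p'-p}{x(p')-x(p)}<\sigma\|p'-p\|^2\qquad\text{for distinct }p,p'\in Q .
\end{equation}
On the supply side, we have the Baillon--Haddad inequality
\begin{equation}\label{eq:supply}
\ip{P(x')-P(x)}{x'-x}\ge\Lambda^{-1}\|P(x')-P(x)\|^2\qquad\text{for }x,x'\in X^H .
\end{equation}
To verify it on a box, substitute $x=W_h^{1/2}y$, so that the gradient of $c_h$ becomes $\Lambda$-Lipschitz, and mollify. Between interior points, the difference of the mollified gradients is $A(y'-y)$, where $A$ is an average of Hessians. Thus $A$ is symmetric with $0\preceq A\preceq\Lambda I$, and so $A^2\preceq\Lambda A$. Passing to the limit gives \eqref{eq:supply} in the interior, and continuity gives it on the boundary.

For two distinct equilibria, \eqref{eq:demand} and \eqref{eq:supply} imply $\Lambda^{-1}<\sigma$, a contradiction.

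\medskip
In the remaining cases, let $p\ne p'$ be equilibria with storage loads $x,x'$. After exchanging them if necessary, $\kappa=\max p'_{n,h}/p_{n,h}>1$. Fix an hour $h$ at which the maximum is attained. Proposition~\ref{pr:cycle}(iii) gives
\begin{equation}\label{eq:GS}
x'_{n,h}\le x_{n,h}\qquad\text{whenever }p'_{n,h}=\kappa p_{n,h}.
\end{equation}

\emph{Case (b).} All buses have the same price, so \eqref{eq:GS} holds for every $n$. Since $\varphi_h$ is nondecreasing, $p'_h\le p_h$. This contradicts $\kappa>1$.

\emph{Case (c).} On a tree, the line flows are constrained only by nodal balance and their limits. Regard the surplus at the hub as a zero-cost generator with output in $(-\infty,0]$. By duality, $\pi$ is an LMP vector exactly when some balanced dispatch has the following two properties. Each generator at bus $n$ maximizes $\pi_ng-C_j(g)$. Each flow $f$ from $n$ to $n'$ maximizes $(\pi_{n'}-\pi_n)f$ over $[-F_l,F_l]$.

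Let $\pi,\pi'$ be LMP vectors for the two equilibria in hour $h$, with such dispatches. By Assumption~\ref{A3}, their storage-bus entries are $p_h$ and $p'_h$. Put
\[
U=\{n:\ \pi'_n>0,\ \pi'_n\ge\kappa\pi_n\}.
\]
This set contains a storage bus. On $U$ we have $\pi'_n>\pi_n$, so every generator in $U$ produces at least as much in the primed dispatch. By \eqref{eq:GS}, demand on $U$ is no larger.

Consider a line from $n\in U$ to $n'\notin U$, with flows $f$ and $f'$. If $f'>f$, then $f'>-F_l$ and $f<F_l$. This forces $\pi'_{n'}\ge\pi'_n$ and $\pi_{n'}\le\pi_n$, which would put $n'$ in $U$. So exports from $U$ do not increase. Summing the balance equations over $U$, we conclude that every generator output in $U$ and every flow leaving $U$ is unchanged.

We claim that for small $\epsilon>0$, the prices $\pi+\epsilon\one_U$ also support the unprimed dispatch. Each generator output in $U$ is optimal at both $\pi_n$ and $\pi'_n$, hence at every price between them. Price differences are unchanged on lines that do not leave $U$. On a line leaving $U$ with $\pi_{n'}\ne\pi_n$, the difference keeps its sign. On such a line with $\pi_{n'}=\pi_n$, we have $\pi'_{n'}<\pi'_n$ because $n'\notin U$. Then $f=f'=-F_l$, which remains optimal when $\pi_n$ is raised.

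So $\pi+\epsilon\one_U$ is a second LMP vector, and it differs from $\pi$ at a storage bus. This contradicts the differentiability of $c_h$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
There are $H$ storage buses $n\in\mathbb Z_H$. Each has one type, with $\bar C=1$, $\alpha_c=\alpha_d=\alpha$ and $\alpha_0=1-\sqrt\alpha$. All asymptotic notation refers to $\alpha\to0$, with $H,\beta,\varepsilon$ fixed. Uniformly on $0<|a|\le1$,
\[
v'(a)=1+o(1),\qquad v''(a)=2\alpha(1+o(1)),\qquad K=\frac{1+o(1)}{2\alpha}.
\]
Also $X\subset[-2,2]^H$ for small $\alpha$.

\emph{Step 1: target prices.} Let $\one_n$ be the $n$-th unit vector. Put $u_h=\one_h+R\one_{h+1}$ and $\lambda=(1+\varepsilon/2)\alpha/\sigma$. Define
\[
\bar p_{n,n}=\alpha_0,\qquad \bar p_{n,n+i}=\beta^{-i}\ \ (1\le i\le H-2),\qquad \bar p_{n,n+H-1}=R^2\bar q,
\]
where $\bar q=1+o(1)$ is chosen in Step 3. We construct a network for which
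\begin{equation}\label{eq:target}
P_h(x)=\bar p_h+\lambda u_hu_h^\top x+E_hx\qquad(x\in X).
\end{equation}
The matrices $E_h=O(\alpha^2)$ will not depend on $\bar q$, and the formula will be invariant under a simultaneous shift of buses and hours.

Let $A$ be the $2H\times H$ matrix with $H$ \emph{shared} rows $u_j^\top/(2+2R)$ and $H$ \emph{private} rows $\one_n^\top/2$. Its columns sum to $1$ and its rows sum to $1/2$. To each row $j$ and hour $h$ we assign a slope $s_{j,h}$ and a level $\bar\pi_{j,h}$.

The slope is $(2+2R)^2\lambda$ for shared row $h$ in hour $h$, and $\alpha^2$ otherwise. The levels of shared row $j$ are small, distinct, fixed positive numbers that depend only on $h-j$. The levels of the private rows are then determined by $A^\top\bar\pi_h=\bar p_h$. We have $\bar p_{n,n+i}\to\beta^{-i}$ for $0\le i\le H-1$. So if the shared levels are small enough, the $H$ levels of every row converge to distinct positive limits. With these choices, \eqref{eq:target} is the formula
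\[
P_h(x)=A^\top\hat\pi,\qquad \hat\pi_j=\bar\pi_{j,h}+s_{j,h}(Ax)_j .
\]

\emph{Step 2: the network.} Add a hub and one supply bus for each row $j$. Join the hub to each supply bus by a line of capacity $1$ and large susceptance $S$. Whenever $A_{jn}>0$, join supply bus $j$ to storage bus $n$ by a line of capacity $3$ and susceptance $A_{jn}$.

Supply bus $j$ has $H$ generators of capacity $4$. The $h$-th has marginal cost $\bar\pi_{j,h}+s_{j,h}(g-2)$. For small $\alpha$, these $H$ ranges of marginal cost are disjoint and positive. The base load at bus $j$ in hour $h$ is
\[
3+4\,\#\{h':\bar\pi_{j,h'}<\bar\pi_{j,h}\}.
\]
The other buses have no base load. The hub has a generator of capacity $4H$, whose marginal cost is positive and below all the others. Each storage bus has a generator too expensive to be used. All costs are strongly convex quadratics.

Fix $h$ and $x\in X$, and consider the following dispatch. Each hub line carries $1$ away from the hub, so all supply buses have the same voltage angle. Storage bus $n$ then draws $A_{jn}x_n$ from bus $j$. At bus $j$, generator $h$ produces $2+(Ax)_j\in[1,3]$, cheaper generators run at capacity, and dearer ones are off.

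Assign the price $\hat\pi_j$ to supply bus $j$, the price $p_n=\sum_jA_{jn}\hat\pi_j$ to storage bus $n$, and the hub's marginal cost $\pi_0$ to the hub. Every generator maximizes its profit at these prices. In the voltage-angle form of \eqref{eq:ED}, stationarity of the Lagrangian in the angle of storage bus $n$ reads $\sum_jA_{jn}(p_n-\hat\pi_j)=0$, which holds. Stationarity at supply bus $j$ determines the multiplier of its hub line as
\[
\hat\pi_j-\pi_0+S^{-1}\sum_nA_{jn}(\hat\pi_j-p_n),
\]
which is positive for large $S$. Stationarity at the hub follows by summation. So the dispatch is optimal, and these prices are LMPs.

To check LICQ, eliminate the generators that are at a bound. This leaves $2H+1$ outputs and $2H+1$ active constraints, namely balance and the hub lines. A change of outputs that preserves these constraints fixes all supply-bus angles relative to the hub. It therefore fixes the storage-bus angles too, and hence all injections, so it is zero. LICQ follows. It makes the LMPs unique and preserves feasibility under small changes in demand. Thus \eqref{eq:target} and Assumptions~\ref{A1}--\ref{A3} hold.

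Since $\underline p_{h,h}\to1$ and $\underline p_{h+1,h}\to R^2$, condition \eqref{eq:Lambda} holds with
\[
\Lambda=\max_h\big\|W_h^{1/2}(\lambda u_hu_h^\top+E_h)W_h^{1/2}\big\|_{\rm op}=2\lambda K(1+o(1))=\frac{1+\varepsilon/2}{\sigma}+o(1).
\]
Hence $\Lambda\sigma<1+\varepsilon$ for small $\alpha$.

\emph{Step 3: three equilibria.} For $z\in[0,1]$, let battery $n$ charge from $0$ to $z$ in hour $n$, wait, and discharge to $0$ in hour $n+H-1$. Then $x_h=v(z)\one_h+v(-z)\one_{h+1}$. By \eqref{eq:target}, each battery charges and discharges at the prices
\[
p_c(z)=\alpha_0+\lambda\big(v(z)+Rv(-z)\big)+O(\alpha^2),\qquad
p_d(z)=R^2\bar q+\lambda R\big(v(z)+Rv(-z)\big)+O(\alpha^2).
\]
The derivatives in $z$ of the error terms are also $O(\alpha^2)$. Using one-sided derivatives at $z=0$, define
\[
\Psi(z)=p_c(z)v'(z)-R^{-2}p_d(z)v'(-z).
\]
The equation $\Psi(1/2)=0$ is linear in $\bar q$, and we choose its solution $\bar q=(1+O(\alpha))/\alpha_0$. Uniformly in $z$,
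\[
\Psi'(z)=4\alpha+\lambda(1-R)(1-R^{-1})+o(\alpha)=4\alpha-4\sigma\lambda+o(\alpha)=-2\varepsilon\alpha+o(\alpha).
\]
For small $\alpha$ it follows that $\Psi(0)>0=\Psi(1/2)>\Psi(1)$.

We verify \eqref{eq:KKT} for $z\in\{0,1/2,1\}$. Count hours $i$ from the charging hour. Set
\[
\mu_i=\beta^{-i}p_c(z)v'(z)\quad(0\le i\le H-2),\qquad \mu_{H-1}=p_d(z)v'(-z),
\]
and extend periodically. The subgradient condition holds at $i=0$ and $i=H-1$ by definition. In the waiting hours, $\mu_i/p_i=1+O(\alpha)$. This lies in $[\alpha_0,1/\alpha_0]$ because $1-\alpha_0=\sqrt\alpha$.

Next, $\mu_i=\beta\mu_{i+1}$ for $i<H-2$. The difference $\mu_{H-2}-\beta\mu_{H-1}=\beta^{-(H-2)}\Psi(z)$ has the sign required at the state $z$. Finally, the battery ends the cycle empty, and $\mu_{H-1}\ge\beta\mu_0$ because $\mu_{H-1}\to R^2$ and $\mu_0\to1$. So each of the three cycles is optimal at the prices it produces.\hfill$\Box$

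\subsection{Proof of Theorem~\ref{th:learn}}\label{app:learn}
The field $f(p)=P(x(p))-p$ is Lipschitz on $Q$. Since $Q$ is convex and contains $P(x(p))$, the equation $\dot p=f(p)$ defines a forward flow $\phi_t$ on $Q$.

\begin{lemma}\label{lem:ode}
Under the hypotheses of Theorem~\ref{th:learn}, there are $M_0,c_0>0$ such that $|\phi_t(p)-p^*|\le M_0e^{-c_0t}|p-p^*|$ for all $p\in Q$ and $t\ge0$.
\end{lemma}
\begin{proof}
First let $\Lambda\sigma<1$. Write $c=\sum_hc_h$, $x^*=x(p^*)$, $u=p-p^*$ and $y=x(p)-x^*$. Define
\[
\mathcal V=\big[c(x^*+y)-c(x^*)-\ip{p^*}{y}\big]-\ip uy+\Lambda^{-1}\|u\|^2 .
\]
The bracket is nonnegative by convexity, so \eqref{eq:demand} gives $\mathcal V\ge(\Lambda^{-1}-\sigma)\|u\|^2$. Since $P$ and $x(\cdot)$ are Lipschitz, also $\mathcal V\le M_1\|u\|^2$ for some $M_1$.

Along the flow, $P(x(p))-p^*=u+\dot u$ and $y$ is Lipschitz in $t$. Difference quotients in \eqref{eq:demand} give $\ip{\dot u}{\dot y}\le\sigma\|\dot u\|^2$ almost everywhere. Using \eqref{eq:demand} and \eqref{eq:supply}, we obtain for almost every $t$
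\begin{align*}
\dot{\mathcal V}&=\ip{\dot u}{\dot y}-\ip{u+\dot u}{y}+\ip uy+2\Lambda^{-1}(u,\dot u)_w\\
&\le\sigma\|\dot u\|^2-\Lambda^{-1}\|u+\dot u\|^2+\sigma\|u\|^2+2\Lambda^{-1}(u,\dot u)_w\\
&=-(\Lambda^{-1}-\sigma)\big(\|u\|^2+\|\dot u\|^2\big).
\end{align*}
Hence $\mathcal V$ decays exponentially, which proves the claim.

Now let the market be uncongested. Each $p\in Q$ has a single price $p_h$ in each hour. Put $\rho=\max_h|p_h/p^*_h-1|$, and let $h$ attain the maximum. If $p_h=(1+\rho)p^*_h$, then Proposition~\ref{pr:cycle}(iii) gives $x_h(p)\le x_h(p^*)$. Hence $P_h(x_h(p))\le p^*_h$ and $\dot p_h\le-\rho p^*_h$. If $p_h=(1-\rho)p^*_h$, the same argument with $p$ and $p^*$ exchanged gives $\dot p_h\ge\rho p^*_h$. So $\dot\rho\le-\rho$ almost everywhere.
\end{proof}

Put $\epsilon_d=\sqrt{\gamma_d\log d}+\Delta$. The constants in $O(\cdot)$ below are deterministic and uniform over agents, and the estimates hold almost surely for all large $d$. Beliefs are bounded, so the theorem is trivial if $\Delta$ exceeds a fixed positive number. We may therefore assume that $\Delta$ is small.

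\emph{Step 1: separating the noise.} Let $\xi_d=\pi_d-P(X_d)$, restricted to the storage buses. Define
\[
y_{d+1}=(1-\gamma_d)y_d+\gamma_dP(X_d),\qquad z_{d+1}=(1-\gamma_d)z_d+\gamma_d\xi_d,\qquad y_0=p^*,\quad z_0=0 .
\]
Then $y_d\in Q$ for all $d$. At the start of day $d$, an agent at bus $n$ has the belief
\[
b^i_d=(y_d+z_d)_{n,\cdot}+(b^i_0-p^*_{n,\cdot})\prod_{j<d}(1-\gamma_j).
\]
The product decays faster than any power of $d$.

The vector $z_d$ is a combination of $\xi_0,\dots,\xi_{d-1}$ with deterministic nonnegative weights of sum at most $1$. The sum $S_d$ of their squares satisfies $S_{d+1}\le(1-\gamma_d)S_d+\gamma_d^2$. Since $\gamma_d-\gamma_{d+1}=o(\gamma_d^2)$, induction gives $S_d=O(\gamma_d)$. By \eqref{eq:bias}, each coordinate of $\xi_d$ is a bounded martingale difference plus a term of size at most $\Delta$. Azuma's inequality and the Borel--Cantelli lemma now give $z_d=O(\epsilon_d)$.

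\emph{Step 2: the batteries follow the cycle.} Beliefs and $y_d$ move by $O(\gamma_d)$ per day. So every belief used on day $d$, or in the preceding $\lceil\tau/H\rceil$ days, is within $O(\epsilon_d)$ of the corresponding entries of $y_d$. Here $\tau$ is taken from Proposition~\ref{pr:cycle}, for a fixed positive price interval that contains all entries of points of $Q$ in its interior. As $\Delta$ is small, all beliefs eventually lie in that interval.

Compare an agent's state with the trajectory that starts from its actual state $\tau$ periods earlier and uses the fixed prices $y_d$. By Proposition~\ref{pr:cycle}(i), the two differ by $O(\epsilon_d)$. By Proposition~\ref{pr:cycle}(ii), the second is on the cycle for $y_d$. Hence every state of charge on day $d$ is within $O(\epsilon_d)$ of that cycle. In particular $X_d=x(y_d)+O(\epsilon_d)$, and
\begin{equation}\label{eq:euler}
y_{d+1}=y_d+\gamma_df(y_d)+O(\gamma_d\epsilon_d).
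\end{equation}

\emph{Step 3: the rate.} Choose $T$ with $M_0e^{-c_0T}\le1/2$. Divide the days into consecutive blocks $[d_k,d_{k+1})$ on which $\sum\gamma_d\in[T,T+1]$. For $y\in Q$ we have $\phi_\gamma(y)=y+\gamma f(y)+O(\gamma^2)$. So \eqref{eq:euler} and the discrete Gronwall inequality give
\[
y_d=\phi_t(y_{d_k})+O(\epsilon_{d_k}),\qquad t=\sum_{d_k\le j<d}\gamma_j,\qquad d_k\le d\le d_{k+1}.
\]
By Lemma~\ref{lem:ode},
\[
|y_{d_{k+1}}-p^*|\le\tfrac12|y_{d_k}-p^*|+O(\epsilon_{d_k}).
\]
The blocks have length $O(d_k^\nu)=o(d_k)$, so $\epsilon_{d_{k+1}}/\epsilon_{d_k}\to1$. The recursion therefore gives $|y_{d_k}-p^*|=O(\epsilon_{d_k})$. The comparison with the flow extends this to $|y_d-p^*|=O(\epsilon_d)$ for all large $d$. Steps 1 and 2 and the Lipschitz continuity of the cycle transfer the bound to beliefs and states of charge.\hfill$\Box$

\end{document}
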